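# Feasibility of Feature Augmentation without Negative Transfer: Sharp Sample Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature augmentation adapts a pretrained model to a task in which additional inputs are observed. Cao, Gu and Guo showed that when the data distribution is known, optimal augmentation never does worse than the pretrained model. This paper determines how far that guarantee extends when the model is trained on $m$ source examples and the transfer is learned from $n$ target examples. It calls a procedure *safe* if, under every distribution, its expected loss is at most that of the pretrained model. It first proves a lower bound and constructs a safe procedure for an arbitrary source algorithm. It then finds the exact thresholds for two standard families with excess risk of order $m^{-a}$. Let $I$ be the information that the new feature carries about the label, given the old feature. Below $n=(a/I)\ln m$, the gain of every safe procedure vanishes. Between $(a/I)\ln m$ and $((1+a)/I)\ln m$, the full gain is attainable at any one prescribed task, but every safe procedure has vanishing gain at most tasks. Above $((1+a)/I)\ln m$, one safe procedure attains the full gain at every task.

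## 1 Introduction

A pretrained model is often reused where more can be measured than during its training. A hospital, for instance, may wish to combine an established risk score with a new laboratory test. Only a few records include the new measurement, and fitting them can make the predictions worse. This is a form of negative transfer [16].

Cao, Gu and Guo [4] formulate transfer learning as an optimization over input and output transport mappings. They derive two corollaries on feature augmentation. If the new feature is redundant, it is optimal to discard it (their Corollary 3.1). In all cases, the optimal transfer is at least as good as the pretrained model (their Corollary 3.2). Both statements concern a known distribution.

Statistical work on transfer learning has mainly compared convergence rates. Examples include the value of target data [9], sample complexity in the transport framework [5], and the cost of adapting to unknown source biases [6]. Closest to our setting, Kwon and Ham [12] transfer a black-box predictor across feature sets and compare the resulting rates with those of baseline methods. Such comparisons allow constant factors or additive errors, so they do not exclude harm.

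Exact guarantees appear in monotone learning, where an additional example must never increase the expected error [14, 2]. There the designer controls the learner at both sample sizes. In particular, Bousquet et al. [2] add noise to the earlier predictor to pay for later mistakes. In transfer learning the earlier predictor is given.

The closest lower bounds concern estimators required to do very well at one distribution, as studied by Bickel [1] and by Brown and Low [3]. In our setting that method gives a bound in terms of the *height* of the source learning curve. We show that for most tasks the true threshold is larger, and is set by the *slope* of the curve.

**Our work.** This paper studies binary labels under squared loss. For every source algorithm, it proves a lower bound on the target sample size (Theorem 3.1). It also reduces feasibility, within a factor of two in sample size, to a question that involves only the old feature (Theorem 3.2).

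The main result, Theorem 3.3, treats empirical frequencies on a finite input space ($a=1$) and Laplace's rule on power-law inputs ($0<a<1$). With $I=I(Y;Z\mid X)$, it identifies three phases.

| Limit of $nI/\ln m$ | What safe procedures achieve asymptotically |
|---|---|
| below $a$ | no gain at any task |
| between $a$ and $1+a$ | full gain at any one prescribed task, no gain at most tasks |
| above $1+a$ | full gain at every task, with one procedure |

To our knowledge, these are the first matching bounds for transfer that is exactly safe relative to a given source algorithm. Finally, an example shows that accuracy alone does not determine the threshold: rounding the pretrained model can raise it from logarithmic to polynomial in $m$.

## 2 Mathematical framework of safe feature augmentation

We begin with two source algorithms, and then set up the general problem.

### 2.1 Examples of source algorithms

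In both examples the old feature $X$ is discrete, with probabilities $p_x>0$. Among $m$ source examples, let $N_x$ be the number with $X=x$, and let $S_x$ be the number of these with label $1$.

**Empirical frequencies (F).** Here $\mathcal X=\{1,\dots,K\}$ with $K\ge2$. The pretrained model is the empirical risk minimizer $f(x)=S_x/N_x$, with $f(x)=1/2$ if $N_x=0$. We set $a=1$.

**Power-law inputs (P).** Here $\mathcal X=\mathbb N$ and $p_x\asymp x^{-1/(1-a)}$ for some $0<a<1$. The pretrained model is Laplace's rule $f(x)=(S_x+1)/(N_x+2)$. This is a noisy-label version of Hutter's model of scaling laws [10].

### 2.2 Tasks and transfer procedures

**Target task.** Let $\mathcal X$ and $\mathcal Z$ be standard Borel spaces. A *task* is a law $P$ of $(X,Z,Y)\in\mathcal X\times\mathcal Z\times\{0,1\}$. The loss of a model $h:\mathcal X\times\mathcal Z\to[0,1]$ is
$$\mathcal L_P(h)=\mathbb E_P\big(Y-h(X,Z)\big)^2 .$$
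Write $\theta(x)=\mathbb E_P[Y\mid X=x]$ and $\eta(x,z)=\mathbb E_P[Y\mid X=x,Z=z]$. We measure the value of the new feature in two ways:
$$\Gamma(P)=\mathcal L_P(\theta)-\mathcal L_P(\eta),\qquad I(P)=\mathbb E_P\ln\frac{P(Y\mid X,Z)}{P(Y\mid X)} .$$
Both vanish exactly when $Y$ and $Z$ are independent given $X$.

For a law $\mu$ of $(X,Y)$ and a Markov kernel $\kappa$ from $\mathcal X$ to $\mathcal Z$, let $\mu\otimes\kappa$ be the task in which $Z\sim\kappa(\cdot\mid X)$ is conditionally independent of $Y$. These are the redundant-feature tasks of [4].

**Source task.** The source sample $\mathcal S$ consists of $m$ independent copies of $(X,Y)$. A *source algorithm* maps it measurably to a pretrained model $f:\mathcal X\to[0,1]$. Its excess risk is
$$\varepsilon_m(P)=\mathbb E\,\mathcal L_P(f)-\mathcal L_P(\theta).$$

**Transfer procedure.** The target sample $\mathcal T$ consists of $n$ further independent copies of $(X,Z,Y)$. A *procedure* maps $\mathcal S$, $\mathcal T$ and independent randomness measurably to a model $h$. This includes every data-dependent choice of transport mappings in [4]. Its *gain* is
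$$G(P)=\mathbb E\big[\mathcal L_P(f)-\mathcal L_P(h)\big]\le\Gamma(P)+\varepsilon_m(P).$$

**Definition 2.1 (Safety and feasibility).** A procedure is *safe* if $G(Q)\ge0$ for every task $Q$. Now let $m\to\infty$ with $n=n_m$. Safe transfer is *feasible* at $P$ if some sequence of safe procedures has $G(P)\to\Gamma(P)$. It is *blocked* at $P$ if every such sequence has $G(P)\to0$.

Safety is required at each sample size, with no error term. In the examples it is required for all input distributions, not only for $p$. Below, "with high probability" means with probability tending to one as $m\to\infty$.

### 2.3 The examples through their learning curves

For a prior $\pi$ on laws of $(X,Y)$, let $B_N(\pi)$ be the smallest $\pi$-average excess risk attainable from $N$ examples. It is attained by the posterior mean of $\theta(X)$, given the examples and $X$.

In (F) and (P), the prior $\pi$ fixes $p$ and makes the values $\theta_x=\theta(x)$ independent and uniform on $(0,1)$.

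**Lemma 2.1.** *In both examples, $\varepsilon_m=O(m^{-a})$ uniformly in $\theta$. Moreover, for $n\ge1$,*
$$\int\varepsilon_m\,d\pi-B_{m+n}(\pi)=O(nm^{-1-a}).$$

*Proof.* For $N_x\sim\mathrm{Bin}(m,p_x)$,
$$\mathbb E\frac1{N_x+1}\le\frac1{mp_x},\qquad \mathbb E\frac1{(N_x+1)(N_x+2)}\le\frac1{(mp_x)^2}.$$
In (P), split the following sums at $x=m^{1-a}$. In both examples we obtain
$$\sum_xp_x\,\mathbb E\frac1{N_x+1}=O(m^{-a}),\qquad \sum_xp_x^2\,\mathbb E\frac1{(N_x+1)(N_x+2)}=O(m^{-1-a}).\tag{1}$$
Given $N_x$, the mean squared error of Laplace's rule at $x$ is
$$\frac{N_x\theta_x(1-\theta_x)+(1-2\theta_x)^2}{(N_x+2)^2}.\tag{2}$$
Both this error and that of (F) are at most $1/(N_x+1)$, which proves the first claim.

Laplace's rule is the posterior mean, and the $\pi$-average of (2) is $1/(6(N_x+2))$. Hence
$$B_m-B_{m+1}=\sum_xp_x^2\,\mathbb E\frac1{6(N_x+2)(N_x+3)}=O(m^{-1-a}).$$
Summing $n$ such differences settles (P). In (F), the model differs from Laplace's rule by at most $1/(N_x+2)$ at $x$. Therefore $\int\varepsilon_m\,d\pi-B_m\le\sum_xp_x\mathbb E(N_x+2)^{-2}=O(m^{-2})$, which settles (F). ∎

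## 3 Feasibility of safe transfer

### 3.1 A lower bound for every source algorithm

When the new feature is redundant, a safe procedure must stay close to the pretrained model. For a given procedure and an independent test example, write
$$d(Q)=\mathbb E_Q\big(h(X,Z)-f(X)\big)^2 .$$

**Lemma 3.1.** *For every safe procedure, every prior $\pi$ and every kernel $\kappa$,*
$$\int d(\mu\otimes\kappa)\,d\pi(\mu)\le4\Big(\int\varepsilon_m\,d\pi-B_{m+n}(\pi)\Big).$$
*In particular, $d(\mu\otimes\kappa)\le4\varepsilon_m(\mu\otimes\kappa)$.*

*Proof.* Draw $\mu\sim\pi$, and then draw all data from $\mu\otimes\kappa$. Let $f^*$ be the conditional mean of $\theta(X)$ given both samples, the test features and the procedure's randomness. Since $\kappa$ does not depend on $\mu$, the new features do not change the posterior. Thus $\mathbb E(f^*-\theta)^2=B_{m+n}(\pi)$.

For $g\in\{f,h\}$, orthogonality gives
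$$\mathbb E(g-\theta)^2=B_{m+n}(\pi)+\mathbb E(g-f^*)^2 .$$
In these tasks $\eta=\theta$, so safety implies
$$\mathbb E(h-f^*)^2\le\mathbb E(f-f^*)^2=\int\varepsilon_m\,d\pi-B_{m+n}(\pi).$$
The triangle inequality proves the first claim. For the second, take $\pi$ to be a point mass. ∎

**Lemma 3.2.** *Let $P\ll Q$, and let $\Lambda$ be the likelihood ratio of $\mathcal S$, $\mathcal T$ and one test example. For every procedure and every $t$,*
$$G(P)\le2P(\ln\Lambda>t)+2\sqrt{e^t\,d(Q)} .$$

*Proof.* We have $G(P)\le2\mathbb E_P|h-f|$. The event $\{\Lambda>e^t\}$ contributes at most its probability to this expectation. On the complement, apply Cauchy–Schwarz and $\mathbb E_P[(h-f)^2;\Lambda\le e^t]\le e^td(Q)$. ∎

With a point prior, these lemmas give a constrained risk inequality in the manner of [3].

**Theorem 3.1.** *Fix any source algorithm and any task $P$.*

1. *If $\varepsilon_m(P)=0$, then every safe procedure has $G(P)=0$, for every $n$.*
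2. *If $0<\varepsilon_m(P)\to0$ and $nI(P)\le(1-\delta)\ln(1/\varepsilon_m(P))$ for some fixed $\delta\in(0,1)$, then safe transfer is blocked at $P$.*

*Proof.* Take $Q=P_{XY}\otimes P_{Z\mid X}$. Then $d(Q)\le4\varepsilon_m(P)$. Under $P$, the variable $\ln\Lambda$ is a sum of $n+1$ independent, identically distributed, integrable terms with mean $I(P)$.

For the first claim, let $t\to\infty$ in Lemma 3.2. For the second, take $t=(1-\delta/2)\ln(1/\varepsilon_m(P))$, so that $e^td(Q)\to0$. If $I(P)=0$, then $\Lambda=1$. Otherwise $P(\ln\Lambda>t)\to0$ by the law of large numbers. ∎

### 3.2 Feasibility through margins

A procedure that sometimes uses the new feature will sometimes do so by mistake. It must pay for these mistakes by making better use of the old feature.

**Definition 3.1 (Margin).** A *margin of order $n_0$* consists of a model $b:\mathcal X\to[0,1]$ and a number $\alpha\ge0$. Both are computed from $\mathcal S$, from $n_0$ further copies of $(X,Y)$, and from independent randomness. They must satisfy
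$$\mathbb E\,\mathcal L_Q(b)+\mathbb E_Q\,\alpha\le\mathbb E\,\mathcal L_Q(f)\quad\text{for every task }Q.\tag{3}$$

**Theorem 3.2.** *Fix any source algorithm, and let $n\to\infty$ with $m$.*

1. *Given a sequence of margins of order $n_0=n_0(m)$, there are safe procedures using $n_0+n$ target examples with the following property. They have $G(P)\to\Gamma(P)$ whenever $\varepsilon_m(P)\to0$ and, for some $0<c<I(P)$, $\alpha\ge e^{-cn}$ with high probability under $P$.*
2. *Conversely, suppose that $\varepsilon_m(P)\to0$, that $I(P)>0$, and that safe transfer with $n$ target examples is feasible at $P$. Then there are margins of order $n+\lceil\sqrt n\rceil$ such that, for every $c>I(P)$, $\alpha\ge e^{-cn}$ with high probability under $P$.*

Margins therefore determine the required sample size up to a factor arbitrarily close to two.

The construction uses a test by betting. Conditional mutual information is known to be the growth rate of such tests of conditional independence [8]. Here the test must also control harm when the new feature is not redundant.

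*Proof of part 1.* Let $\mathcal G$ be a countable family of models that is dense, in $L^2$ of every probability measure on $\mathcal X\times\mathcal Z$, in the set of all models. Rational-valued simple functions on a countable generating algebra suffice. Enumerate the pairs in $\mathcal G\times\{1,\frac12,\frac13,\dots\}$ as $(g_j,\xi_j)$, with $\xi_j\ge1/j$. Define
$$v_j=\frac{g_j-b}{b(1-b)+\xi_j},\qquad e_j(x,z,y)=1+v_j(x,z)\big(y-b(x)\big).$$
Then $|v_j|\le j$. Also $e_j\ge\xi_j/(\frac14+\xi_j)>0$, because $(g_j-b)(y-b)\ge-b(1-b)$.

**Step 1. The procedure.** Compute $(b,\alpha)$ using the first $n_0$ target examples. Put $J=\lfloor n^{1/10}\rfloor$ and $n_1=n-J^9$. On the next $n_1$ examples, test whether
$$\alpha\,\max_{j\le J}\ \prod_{i=1}^{n_1}e_j(X_i,Z_i,Y_i)\ \ge\ J\exp(n_1/J).\tag{4}$$
If (4) fails, return $b$. Otherwise return the model $\hat h$ that minimizes the empirical loss on the last $J^9$ examples among the $2J$ models
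$$g_j\quad\text{and}\quad\mathrm{clip}_{[0,1]}\big(b+J^{-3}v_j\big),\qquad j\le J.$$

Condition on $(b,\alpha)$. Then $\hat h$ is independent of the test. By Hoeffding's maximal inequality, its expected loss exceeds that of the best candidate by at most
$$\sqrt{\ln(2J)/(2J^9)}\le J^{-4}.\tag{5}$$

**Step 2. Safety.** Fix any task $Q$, still conditioning on $(b,\alpha)$.

Suppose first that $\mathbb E_Q[v_j(Y-b)]\le1/J$ for all $j\le J$. Each product in (4) then has mean at most $\exp(n_1/J)$. By Markov's inequality and a union bound, (4) has probability at most $\alpha$. The expected loss is thus at most $\mathcal L_Q(b)+\alpha$.

Suppose instead that $\mathbb E_Q[v_j(Y-b)]>1/J$ for some $j\le J$. Clipping does not increase the loss, and
$$\mathcal L_Q(b+J^{-3}v_j)\le\mathcal L_Q(b)-2J^{-4}+J^{-6}J^2=\mathcal L_Q(b)-J^{-4}.$$
By (5), the expected loss is at most $\mathcal L_Q(b)$, whatever the outcome of the test.

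Averaging over $(b,\alpha)$ and applying (3) proves safety.

**Step 3. The gain.** Let $P$ and $c$ be as in the statement, and put $L=P(Y\mid X,Z)/P(Y\mid X)$. Substituting $(\theta,\eta,\xi)$ for $(b,g_j,\xi_j)$ turns $e_j$ into
$$1-\lambda+\lambda L,\qquad\text{where }\lambda=\frac{\theta(1-\theta)}{\theta(1-\theta)+\xi}.$$
By concavity, its expected logarithm is at least $\mathbb E[\lambda(X)\,\mathbb E(\ln L\mid X)]$. The inner expectation is nonnegative, so this bound increases to $I(P)$ as $\xi\downarrow0$.

For fixed $\xi_j$, the function $\ln e_j$ is bounded, and it is Lipschitz in the values of $g_j$ and $b$. By density, some fixed $j$ therefore has $\mathbb E_P\ln e_j>c$ when $b$ is replaced by $\theta$. Moreover, (3) gives $\mathbb E(b-\theta)^2\le\varepsilon_m(P)\to0$.

It follows from Chebyshev's inequality that, for some $c'>c$, the $j$-th product in (4) exceeds $e^{c'n}$ with high probability. The right side of (4) is $e^{o(n)}$, so (4) holds with high probability. Finally, density and (5) give $\mathbb E\,\mathcal L_P(\hat h)\to\mathcal L_P(\eta)$. Hence $G(P)\to\Gamma(P)$. ∎

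*Proof of part 2.* Let $h$ be safe with $G(P)\to\Gamma(P)$, so that $\mathbb E_P(h-\eta)^2\to0$. Put $\kappa=P_{Z\mid X}$. Let $\mathcal D$ consist of $\mathcal S$ and $n$ further copies of $(X,Y)$.

Simulate from $\kappa$ the new features of these $n$ examples, and also that of a test input $x$. Let $b(x)$ and $\sigma^2(x)$ be the mean and variance of $h(x,Z)$ given $\mathcal D$. Let $\alpha$ be the average of $\sigma^2$ over $\lceil\sqrt n\rceil$ further inputs. Then (3) is exactly the safety of $h$ at $Q_{XY}\otimes\kappa$. In particular, $\mathbb E_P(b-\theta)^2\to0$.

Choose $I(P)<c'<c$, and let $\Lambda$ be as in the proof of Theorem 3.1. The pair $(\mathcal D,X)$ has the same law under $P$ and $P_{XY}\otimes\kappa$. Therefore
$$\mathbb E_P\big[(h-b)^2\,\mathbf 1\{\Lambda\le e^{c'n}\}\bigm|\mathcal D,X\big]\le e^{c'n}\sigma^2(X).$$
The left side converges in $L^1$ to $\mathrm{Var}(\eta\mid X)$, whose mean is $\Gamma(P)>0$. Thus, for some $\zeta>0$ and with high probability over $\mathcal D$, the set $\{\sigma^2\ge\zeta e^{-c'n}\}$ has $P_X$-measure at least $\zeta$. With high probability one of the further inputs lies in this set. Then $\alpha\ge\zeta e^{-c'n}/\lceil\sqrt n\rceil\ge e^{-cn}$ for large $m$. ∎

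Every source algorithm has a canonical margin, obtained from the ambiguity decomposition for ensembles [11]. Pool $\mathcal S$ with two further examples and order the pool uniformly at random. Train $f'$ on the first $m$ examples. Train $f''$ on the same list, with one uniformly chosen entry replaced by example $m+1$. Let $X'$ be the input of example $m+2$, and define the *instability*
$$V_m=\mathbb E\big[(f'(X')-f''(X'))^2\bigm|\text{the pool}\big].$$

**Corollary 3.1.** *For every source algorithm and $n\to\infty$, there are safe procedures with the following property. They have $G(P)\to\Gamma(P)$ whenever $\varepsilon_m(P)\to0$ and, for some $0<c<I(P)$, $V_m\ge e^{-cn}$ with high probability.*

*Proof.* Both $f'$ and $f''$ have the law of $f$, and $X'$ is independent of the pair. Also,
$$\mathcal L_Q\Big(\frac{f'+f''}2\Big)=\frac{\mathcal L_Q(f')+\mathcal L_Q(f'')}2-\frac14\|f'-f''\|^2_{L^2(Q)} .$$
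So $b=(f'+f'')/2$ and $\alpha=V_m/4$ form a margin of order $2$. Apply Theorem 3.2 with $n-2$ in place of $n$ and a slightly larger $c$. For $n<3$, return $f$. ∎

### 3.3 Sharp thresholds

We now return to the two examples.

**Assumption 3.1.**

1. The source algorithm and the input distribution $p$ are those of (F) or (P).
2. The space $\mathcal Z$ is finite.
3. $n/\ln m\to r\in(0,\infty)$.

Let $\mathcal P$ be the set of tasks with input distribution $p$ and with $0<\theta_x<1$ for all $x$. The law of $Z$ given $(X,Y)$ is unrestricted.

**Theorem 3.3.** *Under Assumption 3.1, the following hold.*

1. *Safe transfer is blocked at every $P\in\mathcal P$ with $rI(P)<a$.*
2. *Safe transfer is feasible at every $P\in\mathcal P$ with $rI(P)>a$.*
3. *For every sequence of safe procedures and every $\delta>0$, there are sets $\Theta_m$ with $\pi(\Theta_m)\to1$ such that*
$$\sup\{G(P):P\in\mathcal P,\ \theta\in\Theta_m,\ rI(P)\le1+a-\delta\}\to0 .$$
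4. *The procedures of Corollary 3.1 have $G(P)\to\Gamma(P)$ at every $P\in\mathcal P$ with $rI(P)>1+a$.*

The procedures in part 2 depend on $P$, although they are safe at all tasks. Those in part 4 use no knowledge of $P$.

*Proof of part 1.* Combine Theorem 3.1 with Lemma 2.1. ∎

*Proof of part 2.* By Theorem 3.2, it suffices to construct, for each $\delta>0$, margins of order $1$ with $\alpha\ge m^{-a-\delta}$ with high probability under $P$. For the finitely many $m$ excluded below, use the margin $(f,0)$.

For an arbitrary task $Q$, write $q_x=Q(X=x)$, $\vartheta_x=\mathbb E_Q[Y\mid X=x]$ and $\nu_x=\vartheta_x(1-\vartheta_x)$. We construct models $f^+$ and $f^\circ$, and a statistic $\alpha^\circ\ge0$, such that for all $Q$,
$$\mathbb E\,\mathcal L_Q(f^+)\le\mathbb E\,\mathcal L_Q(f)-s(Q),\tag{6}$$
$$\mathbb E\,\mathcal L_Q(f^\circ)+\mathbb E_Q\,\alpha^\circ\le\mathbb E\,\mathcal L_Q(f)+s(Q).\tag{7}$$
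By convexity, $b=(f^++f^\circ)/2$ and $\alpha=\alpha^\circ/2$ then form a margin. The model $f^+$ earns a small improvement $s(Q)$ from the extra example. The model $f^\circ$ spends it to obtain a much larger improvement near $P$.

**Case (F).** Obtain $f^+$ by including the extra example in the average for its cell, provided that this cell is nonempty. The improvement is
$$\sum_xq_x^2\nu_x\,\mathbb E\frac{\mathbf 1\{N_x\ge1\}}{N_x(N_x+1)}.$$
So (6) holds with $s(Q)=q_1^3\nu_1/(2m^2)$.

For $f^\circ$ we shrink two coordinates toward $P$, adapting Stein's method [15]. Fix $\beta\in(0,2)$ with $1-\beta/2<\delta$. Small constants $\rho$ and then $\tau$ will be chosen below. Let $\chi:\mathbb R^2\to[0,1]$ be smooth, equal to $1$ for $|u|\le\rho/2$ and to $0$ for $|u|\ge\rho$. Put
$$w(u)=(|u|^2+1/m)^{-\beta/2},\qquad\psi_x(u)=u_x\,w(u)\,\chi(u)\quad(x=1,2).$$
For $|u|\le\rho/2$, differentiation gives
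$$|\partial_x\psi_x|\le w,\qquad\partial_1\psi_1+\partial_2\psi_2\ge(2-\beta)w.\tag{8}$$
Everywhere, $\psi_x^2\le w$, $|\partial_x^2\psi_x|=O(\sqrt m\,w)$ and $|\nabla\ln w|\le\sqrt m$.

Let $U=(f(1)-\theta_1,\,f(2)-\theta_2)$. Let $\mathcal N$ be the event that $|N_x/m-p_x|\le\rho$ for $x=1,2$. On $\mathcal N$, set
$$f^\circ(x)=f(x)-\frac{\tau\,\psi_x(U)}{m\,\theta_x(1-\theta_x)}\quad(x=1,2),\qquad \alpha^\circ=\frac{\tau(2-\beta)}{2m^2}\,w(U)\,\mathbf 1\{|U|\le\rho/2\}.$$
The other cells are unchanged. Off $\mathcal N$, set $f^\circ=f$ and $\alpha^\circ=0$. The change in $f$ is $O(m^{-1/2})$ and occurs only when $|U|\le\rho$. Hence $f^\circ$ takes values in $[0,1]$ for small $\rho$ and large $m$.

Call $Q$ *near* if $|q_x-p_x|\le2\rho$ and $|\vartheta_x-\theta_x|\le2\rho$ for $x=1,2$. Choose $\rho$ so that, for near $Q$, these $q_x$ and $\nu_x$ are bounded away from zero, and so that on $\mathcal N$
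$$R_x:=\frac{mq_x}{N_x}\cdot\frac{\nu_x}{\theta_x(1-\theta_x)}\quad\text{satisfies}\quad|R_x-1|\le\frac{2-\beta}4 .$$

Suppose that $Q$ is near, and condition on counts $(N_x)$ in $\mathcal N$. Let $S$ be a sum of $N$ independent Bernoulli($\vartheta$) variables, and let $S'$ omit one of them. By symmetry, for any function $\varphi$,
$$\mathbb E[(S/N-\vartheta)\varphi(S)]=\vartheta(1-\vartheta)\,\mathbb E[\varphi(S'+1)-\varphi(S')].$$
Together with the mean value theorem and the derivative bounds above, this yields
$$\mathbb E[(f(x)-\vartheta_x)\psi_x(U)]=\frac{\nu_x}{N_x}\,\mathbb E\big[\partial_x\psi_x(U)+O(m^{-1/2})\,w(U)\big].$$
Expanding the squared loss, we get
$$\mathbb E[\mathcal L_Q(f^\circ)-\mathcal L_Q(f)]\le\frac{\tau}{m^2}\,\mathbb E\Big[-2\sum_{x=1}^2R_x\,\partial_x\psi_x(U)+C(\tau+m^{-1/2})\,w(U)\Big],$$
where $C$ does not depend on $Q$, $m$ or $\tau\le1$.

When $|U|\le\rho/2$, (8) bounds the first term in the bracket by $-(2-\beta)w(U)$. For small $\tau$ and large $m$, this absorbs both the second term and $\alpha^\circ$. When $|U|>\rho/2$, the bracket is bounded by a constant. Hence
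$$\mathbb E[\mathcal L_Q(f^\circ)+\alpha^\circ-\mathcal L_Q(f)]=O(\tau/m^2).$$
Since $m^2s(Q)$ is bounded below for near $Q$, a small $\tau$ gives (7).

Suppose next that $Q$ is not near. Off the event $\mathcal E=\mathcal N\cap\{|U|\le\rho\}$, we have $f^\circ=f$ and $\alpha^\circ=0$. It thus suffices to show that $2Q(\mathcal E)\le s(Q)$.

On $\mathcal E$, the sample contains three examples with $X=1$, two of them with labels $0$ and $1$. Also, the vector of empirical frequencies on $\{1,2\}\times\{0,1\}$ lies at distance at least $c_0>0$ from its mean under $Q$. By compactness, $c_0$ does not depend on $Q$. Take a union bound over the positions of the three examples, and apply Hoeffding's inequality to the other $m-3$. For some $c_1>0$ and large $m$, this gives
$$Q(\mathcal E)\le8m^3q_1^3\nu_1e^{-c_1m}\le s(Q)/2 .$$
So (7) holds for all $Q$.

Under $P$, the event $\mathcal N$ holds with high probability and $|U|=O_P(m^{-1/2})$. Therefore $\alpha\ge m^{-2+\beta/2}/\ln m\ge m^{-1-\delta}$ with high probability.

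**Case (P).** Put $\gamma=1/(4(m+2)^2)$. If the extra example is $(x,y)$ and $N_x\ge1$, set $f^+(x)=f(x)+\gamma(y-f(x))$. Leave all other values unchanged.

By (2), the mean squared error of $f(x)$ given $N_x\ge1$ is at least $\gamma$. The update lowers it by at least $2\gamma\cdot\gamma-\gamma^2=\gamma^2$. So (6) holds with $s(Q)=\gamma^2q_*^3$, where $q_*=\max_xq_x$.

Let $k=\lceil m^{1-a}\rceil$ and $\mathcal B=\{k+1,\dots,2k\}$. Obtain $\tilde f$ from $f$ by substituting $\theta_x$ at each $x\in\mathcal B$ with $N_x=1$. Write $\Psi=\mathcal L_Q(f)-\mathcal L_Q(\tilde f)$. Following Good's idea [7], we estimate $\Psi$ from the cells seen twice. With $y_x,y_x'$ denoting the two labels in such a cell, put
$$\Delta_x(y,y')=\Big(y'-\frac{y+1}3\Big)^2-(y'-\theta_x)^2,\qquad \hat\Psi=\frac1m\sum_{x\in\mathcal B:\,N_x=2}\big[\Delta_x(y_x,y_x')+\Delta_x(y_x',y_x)\big].$$

Temporarily let the sample size be Poisson with mean $m$, so that the cells are independent. Let $\bar\Delta_x$ be the mean of $\Delta_x$ at two independent Bernoulli($\vartheta_x$) labels. Then $m\Psi$ and $m\hat\Psi$ have the same mean,
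$$M(Q)=\sum_{x\in\mathcal B}(mq_x)^2e^{-mq_x}\bar\Delta_x .$$
Each cell contributes at most $2$ in absolute value to $m\hat\Psi$. It contributes at most $mq_x\mathbf 1\{N_x=1\}$ in absolute value to $m\Psi$, and this bound has $j$-th moment at most $(j+1)!$. The centered $2j$-th moments of both sums are therefore $O(k^j)$, uniformly in $Q$.

The Poisson sample size equals $m$ with probability at least $1/(e\sqrt m)$. So in the original model, for all fixed $c,\ell>0$ and uniformly in $Q$,
$$Q\big(|m\Psi-M(Q)|>ck\big)+Q\big(|m\hat\Psi-M(Q)|>ck\big)=O(m^{-\ell}).\tag{9}$$

Under $P$, we have $mp_x\asymp1$ on $\mathcal B$, and (2) gives $\bar\Delta_x\ge1/36$. Thus $M(P)\ge4c_0k$ for some $c_0>0$. Put $\lambda=c_0k/m\asymp m^{-a}$. Set $(f^\circ,\alpha^\circ)=(\tilde f,\lambda)$ if $\hat\Psi\ge2\lambda$, and $(f^\circ,\alpha^\circ)=(f,0)$ otherwise. By (9), $\alpha^\circ=\lambda$ with high probability under $P$.

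It remains to check (7). For large $m$,
$$\mathcal L_Q(f^\circ)+\alpha^\circ-\mathcal L_Q(f)\le2\cdot\mathbf 1_{\mathcal F},\qquad\mathcal F=\{\hat\Psi\ge2\lambda,\ \Psi<\lambda\}.$$
By (9), $Q(\mathcal F)=O(m^{-40})$. The event $\mathcal F$ also requires two cells of $\mathcal B$ to be seen twice, so $Q(\mathcal F)\le(m^2kq_*^2)^2\le m^6q_*^4$. The geometric mean of these bounds, with weights $1/4$ and $3/4$, gives $Q(\mathcal F)=O(m^{-11/2}q_*^3)$. Since $s(Q)\asymp m^{-4}q_*^3$, (7) holds for large $m$, uniformly in $Q$. ∎

*Proof of part 3.* We first choose a finite family $\mathcal K$ of kernels, with entries bounded away from zero, such that each $P\in\mathcal P$ has some $\kappa\in\mathcal K$ with
$$\mathrm{KL}(P\,\|\,P_{XY}\otimes\kappa)=I(P)+\sum_xp_x\,\mathrm{KL}\big(P_{Z\mid x}\,\|\,\kappa(\cdot\mid x)\big)\le I(P)+\frac\delta{4r}.\tag{10}$$
Outside a finite set of inputs with almost full $p$-mass, let $\kappa$ be uniform, so that each divergence there is at most $\ln|\mathcal Z|$. On that finite set, choose the rows from a finite divergence net of strictly positive probability vectors. Such a net exists by compactness of the simplex.

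Let $\mu_\theta$ be the law of $(X,Y)$ determined by $p$ and $\theta$, and define
$$\Theta_m=\Big\{\theta:\ \sum_{\kappa\in\mathcal K}d(\mu_\theta\otimes\kappa)\le m^{-1-a+\delta/4}\Big\}.$$
Lemmas 2.1 and 3.1, with Markov's inequality, give $\pi(\Theta_m)\ge1-O(nm^{-\delta/4})$.

Now take $P$ as in the statement and $\kappa$ as in (10). Apply Lemma 3.2 with $Q=\mu_\theta\otimes\kappa$ and $t=(1+a-\delta/2)\ln m$. Then $e^td(Q)\le m^{-\delta/4}$.

The variable $\ln\Lambda$ is a sum of $n+1$ independent copies of $\ln P(Z\mid X,Y)-\ln\kappa(Z\mid X)$. Their variance is bounded uniformly in $P$, because $\mathcal Z$ is finite and $\kappa$ is bounded below. By (10), the sum has mean at most $(1+a-3\delta/4+o(1))\ln m$. Chebyshev's inequality gives $P(\ln\Lambda>t)=O(1/\ln m)$. Hence $G(P)=O(1/\ln m)$, uniformly over these tasks. ∎

*Proof of part 4.* By Corollary 3.1, it suffices to show that $V_m\ge c_0m^{-1-a}$ with high probability, for some $c_0>0$. Both algorithms ignore the order of the sample. Let $f_{il}$ be the model trained on the pool without examples $i$ and $l$. Then $V_m$ is the average of $(f_{il}(X_l)-f_{jl}(X_l))^2$ over ordered triples of distinct indices.

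In (F), with high probability a positive constant fraction of the triples have $X_i=X_j=X_l=1$ and $Y_i\ne Y_j$. Each of these terms is at least $m^{-2}$.

In (P), let $D$ be the number of cells seen exactly twice in the pool. If $i$ and $l$ are the two examples in such a cell, then $f_{il}(X_l)=1/2$ and $f_{jl}(X_l)\in\{1/3,2/3\}$. Therefore
$$V_m\ge\frac{D}{18(m+2)^2}.$$
The cells between $m^{1-a}$ and $2m^{1-a}$ give $\mathbb E D\gtrsim m^{1-a}$.

Resampling one example changes $D$ by at most $2$. It changes $D$ only if the old or the new input occurs at most twice among the other examples. By (1), this has probability $O(m^{-a})$. The Efron–Stein inequality then gives $\mathrm{Var}\,D=O(m^{1-a})$. Hence $D\ge\mathbb E D/2$ with high probability. ∎

### 3.4 Discussion

**Feasibility with an exact source model.** In [4], the pretrained model is the regression function $\theta$ itself. Theorem 3.1 shows that a safe procedure then gains nothing from any finite target sample. The guarantee of [4, Corollary 3.2] has a useful finite-sample counterpart only when the pretrained model is imperfect.

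**Feasibility at exceptional tasks.** The exponent $a$ describes the excess risk of the source algorithm. The exponent $1+a$ describes how much of this risk one more example removes on average. In the middle phase, a procedure can concentrate that average improvement near one task, but not near most tasks. This parallels Le Cam's theorem that superefficiency is confined to a null set [13].

**Feasibility after rounding.** Pretrained models are often stored at reduced precision. The following example shows that no logarithmic upper bound holds in terms of excess risk alone.

**Corollary 3.2.** *Let $\mathcal X$ be a single point, let $\mathcal Z$ be finite, and let $0<a<1$. Let $f$ be the mean source label, rounded to the nearest multiple of $\omega=1/\lceil m^{a/2}\rceil$. Then $\varepsilon_m=O(m^{-a})$ uniformly over tasks. However, for each $\delta\in(0,1/4)$ there are sets $\Theta_m\subset[0,1]$ of measure at least $1-4\delta$ with the following property. If $n=o(m^{1-a})$, then every sequence of safe procedures has $\sup\{G(P):\theta\in\Theta_m\}\to0$.*

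*Proof.* The risk bound follows from $\varepsilon_m\le\omega^2/2+1/(2m)$.

Let $\Theta_m$ consist of those $\theta\in[\delta,1-\delta]$ that lie within $(1/2-\delta)\omega$ of a grid point $\theta^\circ$. Let $Q$ have label mean $\theta^\circ$ and an independent uniform $Z$. Put
$$H=\frac{m\omega^2}{2\theta^\circ(1-\theta^\circ)}\asymp m^{1-a}.$$
For $|u|\le1/2$, the Bernoulli divergence satisfies $m\,\mathrm{KL}(\theta^\circ+u\omega\,\|\,\theta^\circ)=(u^2+o(1))H$ uniformly.

Under $Q$, the pretrained model is exact unless the sample mean deviates by at least $\omega/2$. Lemma 3.1 and the Chernoff bound give
$$d(Q)\le8\exp\big(-(1/4-o(1))H\big).$$
Under $P$, the source part of $\ln\Lambda$ has mean at most $(1/4-3\delta/4+o(1))H$ and variance $O(H)$. The remaining part is at most $O(n+1)=o(H)$. Lemma 3.2 with $t=(1/4-\delta/2)H$, together with Chebyshev's inequality, completes the proof. ∎

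## 4 Conclusion

This paper determines how much target data is needed to keep the guarantee that feature augmentation does no harm. In the two families studied, the threshold is $(a/I)\ln m$ for one prescribed task and $((1+a)/I)\ln m$ for most tasks. A better pretrained model therefore requires more target data before a new feature can be used safely.

The results are limited to binary labels and squared loss, and they do not cover the two critical values. The constructions use the source sample and are not designed for computational efficiency. The lower bounds hold with or without access to that sample.
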